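\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\eps}{\varepsilon}

\title{Concentration for leave-one-out cross-validation\\ by a single Herbst argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main concentration theorem of Avelin and Viitasaari for leave-one-out cross-validation. The theorem concerns data satisfying a logarithmic Sobolev inequality and fitted losses whose gradients grow at most linearly. Adding an explicit correction to the loss lets the usual Herbst computation handle this growth directly. The proof needs neither the Bobkov--G\"otze inequality nor an exponential moment bound for the data, and it treats the Gaussian and exponential regimes together. Under the same hypotheses, it improves the constant $8$ in the exponents to $5$.
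\end{abstract}

\noindent\textbf{Keywords:} Leave-one-out cross-validation, logarithmic Sobolev inequality, Herbst argument, Bernstein inequality, estimator stability.

\section{Introduction}

Leave-one-out (LOO) cross-validation scores each observation against a model fitted to all the others, and reports the average score as an estimate of the risk. The scores are dependent, and for common losses they are unbounded. \citet[Theorem~2]{AV} showed that the estimate nevertheless concentrates around the risk if the data satisfy a logarithmic Sobolev inequality and the estimator is stable in a gradient sense. Their theorem covers quadratic losses. Its difficulty lies in controlling the Laplace transform of a function $F$ that satisfies only
\[
 \|\nabla F(w)\|\leq h(w),\qquad h(w)=a+b\|w\|.
\]

The established way to do this has two stages. An inequality of \citet{BG}, itself obtained from a differential inequality and the variational formula for entropy, bounds the Laplace transform of $F$ by an exponential moment of $h^2$. A second differential inequality, going back to \citet{AMS}, then bounds that moment. This scheme is standard in second-order concentration, see \citet{BCG} and \citet{GS}. The closest general statement is \citet[Proposition~1.3]{SS}, a two-level tail bound for any function whose gradient is dominated by a Lipschitz function. \citet{AV} follow the two stages, use a third differential inequality for $b=0$, and optimize the Chernoff bound separately in two regimes.

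A different route passes through the infimum-convolution inequality of \citet{BGL}, who let the function in Herbst's argument evolve under a Hamilton--Jacobi equation. Their theorem, combined with an elementary estimate like that of \citet[Lemma~2.2]{GRS}, also yields the Laplace bound used below. The work then lies in the Hopf--Lax formula and in differentiating along its nonsmooth solutions.

We borrow from \citet{BGL} the idea of a time-dependent function. Our observation is that here the Hamilton--Jacobi equation need not be solved: the function $F+\gamma(s)h^2/2$, with an explicit rational coefficient $\gamma$, already satisfies the inequality that the argument uses. One differentiation then replaces the three differential inequalities above, and one choice of the Chernoff parameter gives the tail at every level. Apart from elementary real analysis, the only result we quote is tensorization of the log-Sobolev inequality. The passage from the Laplace bound to the LOO error, by a three-term decomposition and convexity, is due to \citet{AV} and is included in full.

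\paragraph{Organization of the paper.}
Section~\ref{sec:setup} fixes the notation and Section~\ref{sec:main} states the theorem. Section~\ref{sec:proofs} contains the proof, and Section~\ref{sec:conclusions} comments on its scope.

\section{Setup and preliminaries}\label{sec:setup}

Fix $n\geq2$. Let $Z,Z_1,\ldots,Z_n$ be independent with law $\mu$ on $\R^k\times\R^m$, where $M:=\E[\|Z\|^2]<\infty$ and $\|\cdot\|$ is the Euclidean norm. Write $D=(Z_1,\ldots,Z_n)$, and let $D_{(-i)}$ be $D$ with $Z_i$ removed. An estimator assigns to each sample $w\in\R^{(k+m)r}$ of size $r$ a predictor $T_w:\R^k\to\R^m$. Given a loss $L:\R^m\times\R^m\to\R$, the fitted loss at $z=(x,y)$ is $\ell_r(w,z)=L(T_w(x),y)$.

\begin{definition}
The risk, its LOO estimate, and the expected fitted loss are
\[
 L_{LOO}=\E[\ell_n(D,Z)\mid D],\qquad
 \hat L_{LOO}=\frac1n\sum_{i=1}^n\ell_{n-1}(D_{(-i)},Z_i),\qquad
 f(z)=\E[\ell_{n-1}(D_{(-1)},z)].
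\]
The LOO error is $H=L_{LOO}-\hat L_{LOO}$.
\end{definition}

\subsection{The logarithmic Sobolev inequality}

Let $\Ent(g)=\E[g\log g]-\E[g]\log\E[g]$. We assume throughout that, for a finite constant $\sigma^2=\sigma^2(\mu)$,
\[
 \Ent_\mu(g^2)\leq2\sigma^2\E_\mu[\|\nabla g\|^2]
\]
for all bounded smooth $g$ with bounded gradient. The measure $\mu$ may be singular. By tensorization \citep{Gross,Ledoux}, each product $\mu^{\otimes r}$ satisfies this inequality with the same constant. Taking $g=e^{\varphi/2}$ gives, under $\mu^{\otimes r}$,
\begin{equation}\label{eq:lsi}
 \Ent(e^\varphi)\leq\frac{\sigma^2}{2}\E[\|\nabla\varphi\|^2e^\varphi]
\end{equation}
for all bounded smooth $\varphi$ with bounded gradient.

\subsection{Algorithmic stability}

For $a,b\geq0$, let $\G(a,b)$ be the class of locally Lipschitz functions $F$ on a Euclidean space such that $\|\nabla F(w)\|\leq a+b\|w\|$ Lebesgue-almost everywhere. Equivalently,
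\begin{equation}\label{eq:two-point}
 |F(w)-F(w')|\leq\|w-w'\|\Bigl(a+\frac b2(\|w\|+\|w'\|)\Bigr)\qquad\text{for all }w,w'.
\end{equation}
Indeed, by Fubini's theorem we may integrate the gradient bound along almost every segment, and continuity gives the remaining ones. For the converse, let $w'\to w$. In particular,
\begin{equation}\label{eq:growth}
 |F(w)|\leq|F(0)|+a\|w\|+\frac b2\|w\|^2.
\end{equation}

\begin{definition}
The pair $(T,L)$ is $(\delta_1,\delta_2,\delta_3)$-stable if, for $r=n-1,n$, the function $\ell_r$ is jointly measurable,
\[
 \ell_r(\cdot,z)\in\G(\delta_1(r,z),\delta_2(r,z))\qquad\text{for $\mu$-almost every }z,
\]
and $|\E[\ell_n(D,Z)]-\E[\ell_{n-1}(D_{(-1)},Z_1)]|\leq\delta_3(n)$.
\end{definition}

\citet{AV} also ask the three parameters to vanish as $n\to\infty$. This is not needed for a bound at fixed $n$.

\section{Main results}\label{sec:main}

We work under the hypotheses of \citet[Assumption~1]{AV}.

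\begin{assumption}\label{ass}
The law $\mu$ is as in Section~\ref{sec:setup}, the pair $(T,L)$ is $(\delta_1,\delta_2,\delta_3)$-stable, and $f\in\G(c_{n-1},d_{n-1})$ for some $c_{n-1},d_{n-1}\geq0$. For $r=n-1,n$, the variables $\delta_1(r,Z)$, $\delta_2(r,Z)$ and $\ell_r(0,Z)$ are integrable.
\end{assumption}

By \eqref{eq:growth}, the assumption makes $\ell_r$ integrable under $\mu^{\otimes r}\otimes\mu$. For $t>0$ and $a,b\geq0$, the rate function of \citet{AV} and the one produced by our proof are, respectively,
\begin{align*}
 \Theta_r(t;a,b)&=\exp\left[-\min\left\{\frac{t^2}{8\sigma^2(a^2+2b^2rM)},\frac{t}{8\sigma^2b}\right\}\right],\\
 \Psi_r(t;a,b)&=\exp\left[-\frac{t^2}{2\sigma^2\bigl((a+b\sqrt{rM})^2+bt\bigr)}\right],
\end{align*}
with the conventions $1/0=\infty$ and $e^{-\infty}=0$. Cauchy--Schwarz gives
\[
 2\bigl((a+b\sqrt{rM})^2+bt\bigr)\leq3(a^2+2b^2rM)+2bt\leq5\max\{a^2+2b^2rM,\,bt\},
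\]
and therefore
\begin{equation}\label{eq:compare}
 \Psi_r\leq\Theta_r^{8/5}\leq\Theta_r.
\end{equation}
Put
\begin{align*}
 \psi_1(t,z)&=\Psi_{n-1}\bigl(t;\delta_1(n-1,z),\delta_2(n-1,z)\bigr),\\
 \psi_2(t)&=\Psi_n\bigl(t;c_{n-1}/\sqrt n,\,d_{n-1}/n\bigr),\\
 \psi_3(t)&=\Psi_n\bigl(t;\E[\delta_1(n,Z)],\E[\delta_2(n,Z)]\bigr).
\end{align*}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for $\eps>3\delta_3(n)$ and either choice of sign,
\begin{equation}\label{eq:main}
 \P(\pm H>\eps)\leq n\E[\psi_1(\eps/3,Z)]+\psi_2(\eps/3)+\psi_3(\eps/3-\delta_3(n)).
\end{equation}
If moreover $\delta_1(n-1,Z)\leq a_{n-1}$ and $\delta_2(n-1,Z)\leq b_{n-1}$ almost surely, for finite constants $a_{n-1},b_{n-1}$, then
\begin{equation}\label{eq:uniform}
 \P(\pm H>\eps)\leq\Psi_{n-1}(\eps/3;a_{n-1},b_{n-1})+\psi_2(\eps/3)+\psi_3(\eps/3-\delta_3(n)).
\end{equation}
\end{theorem}

Theorem~2 of \citet{AV} is this statement with $\Theta$ in place of $\Psi$ throughout. By \eqref{eq:compare} it follows in full, even with $5$ in place of $8$.

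\begin{example}
Let $k=m=1$, $L(u,y)=u$, and let $F\in\G(a,b)$ be a function on $\R^{2n}$. Let the estimator predict the constant $F(w)$ from a sample $w$ of size $n$, and the constant $\E[F(D)]$ from any sample of size $n-1$. Then $H=F(D)-\E[F(D)]$, and we may take $\delta_1(n,\cdot)=a$, $\delta_2(n,\cdot)=b$, and all other parameters zero. Any proof of the theorem must therefore establish concentration for the whole class $\G(a,b)$.
\end{example}

\section{Proofs}\label{sec:proofs}

We first bound the Laplace transform of a function in $\G(a,b)$. We then convert this into a tail bound and apply it to the LOO error.

\begin{lemma}\label{lem:laplace}
Let $W\sim\mu^{\otimes r}$ and $F\in\G(a,b)$. Put $v=\sigma^2(a+b\sqrt{rM})^2$ and $\kappa=\sigma^2b$. Then $U=F(W)-\E[F(W)]$ satisfies
\begin{equation}\label{eq:laplace}
 \E[e^{\lambda U}]\leq\exp\left[\frac{v\lambda^2}{2(1-\kappa\lambda)}\right]\qquad\text{whenever }\lambda>0\text{ and }\kappa\lambda<1.
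\end{equation}
\end{lemma}

\begin{remark}
The two auxiliary estimates in \citet{AV} are special cases. For $b=0$ we get Herbst's bound, and $F(w)=\|w\|^2$ gives $\log\E[e^{\lambda\|W\|^2}]\leq\lambda rM/(1-2\sigma^2\lambda)$.
\end{remark}

\begin{remark}\label{rem:sharp}
The constants in \eqref{eq:laplace} cannot be improved. For standard Gaussian $\mu$ we have $\sigma^2=1$, and $F(w)=aw_1+bw_1^2/2$ gives
\[
 \log\E[e^{\lambda U}]=\frac{a^2\lambda^2}{2(1-b\lambda)}-\frac{b\lambda+\log(1-b\lambda)}2 .
\]
The ratio of this quantity to the exponent in \eqref{eq:laplace} tends to one as $a\to\infty$.
\end{remark}

\begin{proof}[Proof of Lemma~\ref{lem:laplace}]
Fix $\lambda$ as in \eqref{eq:laplace}, and take all expectations under $\mu^{\otimes r}$. For $h(w)=a+b\|w\|$, Minkowski's inequality gives $\sigma^2\E[h^2]\leq v$. It thus suffices to prove
\begin{equation}\label{eq:goal}
 \frac1\lambda\log\E[e^{\lambda F}]\leq\E[F]+\frac{\sigma^2\lambda}{2(1-\sigma^2b\lambda)}\E[h^2].
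\end{equation}

We first prove \eqref{eq:goal} for any pair of bounded smooth functions $F,h$ such that, everywhere,
\begin{equation}\label{eq:pair}
 \|\nabla F\|\leq h,\qquad\|\nabla h\|\leq b.
\end{equation}
For $0\leq s\leq\lambda$, set
\[
 G_s=F+\frac{\gamma(s)}2h^2,\qquad
 \gamma(s)=\frac{\sigma^2(\lambda-s)}{1-\sigma^2b(\lambda-s)}\geq0.
\]
The coefficient is chosen to solve $\gamma'=-\sigma^2(1+b\gamma)^2$ with $\gamma(\lambda)=0$. Since $\nabla G_s=\nabla F+\gamma h\nabla h$, we get from \eqref{eq:pair} that
\begin{equation}\label{eq:cancel}
 \frac{\sigma^2}2\|\nabla G_s\|^2\leq\frac{\sigma^2}2(1+b\gamma)^2h^2=-\partial_sG_s.
\end{equation}
Let $\Phi(s)=s^{-1}\log\E[e^{sG_s}]$. By boundedness we may differentiate under the expectation. Using \eqref{eq:lsi} with $\varphi=sG_s$, and then \eqref{eq:cancel}, we find
\[
 \Phi'(s)=\frac{s^{-2}\Ent(e^{sG_s})+\E[(\partial_sG_s)e^{sG_s}]}{\E[e^{sG_s}]}
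 \leq\frac{\E\bigl[\bigl(\frac{\sigma^2}2\|\nabla G_s\|^2+\partial_sG_s\bigr)e^{sG_s}\bigr]}{\E[e^{sG_s}]}\leq0.
\]
Hence $\Phi(\lambda)\leq\Phi(0+)=\E[G_0]$. As $G_\lambda=F$, this is \eqref{eq:goal}.

Now let $F\in\G(a,b)$ and $h(w)=a+b\|w\|$. Let $\rho_N$ be a smooth probability density supported in the ball of radius $1/N$ about the origin, and define
\[
 \pi_N(w)=\bigl(N\tanh(w_j/N)\bigr)_j,\qquad
 F_N=(F*\rho_N)\circ\pi_N,\qquad h_N=(h*\rho_N)\circ\pi_N.
\]
The pair $F,h$ satisfies \eqref{eq:pair} Lebesgue-almost everywhere, so the pair of convolutions satisfies it everywhere. The map $\pi_N$ is smooth, bounded and $1$-Lipschitz. Thus $F_N,h_N$ are bounded and smooth and satisfy \eqref{eq:pair}, and hence \eqref{eq:goal}. Since $\pi_N(w)\to w$, they converge pointwise to $F,h$. Since $\|\pi_N(w)\|\leq\|w\|$, the bound \eqref{eq:growth} gives $|F_N(w)|+h_N(w)^2\leq C(1+\|w\|^2)$ with $C$ independent of $N$. Fatou's lemma on the left of \eqref{eq:goal} and dominated convergence on the right complete the proof.
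\end{proof}

The next step is the classical Bernstein computation, see \citet[Section~2.4]{BLM}.

\begin{lemma}\label{lem:tail}
Let $v,\kappa$ be as in Lemma~\ref{lem:laplace}. Any random variable $U$ satisfying \eqref{eq:laplace} has $\P(U>t)\leq\Psi_r(t;a,b)$ for all $t>0$.
\end{lemma}

\begin{proof}
If $v>0$, take $\lambda=t/(v+\kappa t)$, so that $1-\kappa\lambda=v/(v+\kappa t)>0$. By Markov's inequality,
\[
 \P(U>t)\leq\exp\left[-\lambda t+\frac{v\lambda^2}{2(1-\kappa\lambda)}\right]=\exp\left[-\frac{t^2}{2(v+\kappa t)}\right].
\]
If $v=0$, then \eqref{eq:laplace} holds with any positive number in place of $v$, and we let that number tend to zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

As in \citet{AV}, put $U_i=f(Z_i)-\ell_{n-1}(D_{(-i)},Z_i)$ and write $H-\E[H]=I_1+I_2+I_3$, where
\[
 I_1=\frac1n\sum_{i=1}^nU_i,\qquad
 I_2=\E[f(Z)]-\frac1n\sum_{i=1}^nf(Z_i),\qquad
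 I_3=L_{LOO}-\E[L_{LOO}].
\]
Stability gives $|\E[H]|\leq\delta_3(n)$, so
\begin{equation}\label{eq:split}
 \P(H>\eps)\leq\P(I_1>\eps/3)+\P(I_2>\eps/3)+\P(I_3>\eps/3-\delta_3(n)).
\end{equation}

The terms $I_2$ and $I_3$ are centered functions of $D$. The first is locally Lipschitz, and for almost every $w=(z_1,\ldots,z_n)$,
\[
 \|\nabla I_2(w)\|=\frac1n\Bigl(\sum_{i=1}^n\|\nabla f(z_i)\|^2\Bigr)^{1/2}\leq\frac{c_{n-1}}{\sqrt n}+\frac{d_{n-1}}n\|w\|.
\]
Integrating \eqref{eq:two-point} for $\ell_n(\cdot,z)$ against $\mu(dz)$ shows that $I_3\in\G(\E[\delta_1(n,Z)],\E[\delta_2(n,Z)])$. Lemmas~\ref{lem:laplace} and~\ref{lem:tail} therefore give $\P(I_2>t)\leq\psi_2(t)$ and $\P(I_3>t)\leq\psi_3(t)$ for $t>0$.

For $I_1$, condition on $Z_i=z$. The sample $D_{(-i)}$ keeps the law $\mu^{\otimes(n-1)}$, and for $\mu$-almost every $z$ the variable $U_i$ is a centered function of it in the class $\G(\delta_1(n-1,z),\delta_2(n-1,z))$. The two lemmas give $\P(U_i>t\mid Z_i)\leq\psi_1(t,Z_i)$. An average can exceed $t$ only if one of its terms does, so $\P(I_1>t)\leq n\E[\psi_1(t,Z)]$. Substituting the three bounds into \eqref{eq:split} proves \eqref{eq:main} for $H$.

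Under the additional hypothesis, these functions of $D_{(-i)}$ all lie in $\G(a_{n-1},b_{n-1})$. By Lemma~\ref{lem:laplace}, each $U_i$ satisfies \eqref{eq:laplace} with $(r,a,b)=(n-1,a_{n-1},b_{n-1})$, conditionally on $Z_i$ and hence unconditionally. So does $I_1$, because $e^{\lambda I_1}\leq n^{-1}\sum_ie^{\lambda U_i}$. Lemma~\ref{lem:tail} now gives $\P(I_1>t)\leq\Psi_{n-1}(t;a_{n-1},b_{n-1})$, which proves \eqref{eq:uniform} for $H$.

Each class $\G(a,b)$ is closed under $F\mapsto-F$, so the same argument applied to $-I_1,-I_2,-I_3$ gives both bounds for $-H$.\qed

\section{Conclusions}\label{sec:conclusions}

Linear growth of the gradient can be handled by the same monotonicity computation as the Lipschitz case. The reason is that adding a multiple of $h^2$ to $F$ leaves the gradient bounded by a multiple of $h$, so the correction is determined by one scalar equation. The resulting Laplace bound has optimal constants by Remark~\ref{rem:sharp}. We make no such claim for Theorem~\ref{thm:main}, whose proof also uses union bounds.

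\end{document}
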